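\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\W}{\boldsymbol{W}}
\newcommand{\zero}{\boldsymbol{0}}

\title{A Short Proof of Supermodularity in Policy Targeting\\ with Market Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{Park2026} that welfare is supermodular in the assignment of discount coupons when prices clear markets. The budget constraint makes the equilibrium price an increasing concave function of a weighted count of coupon holders. A single comparison of two price increases then shows that the utility of every group is supermodular. The proof never differentiates equilibrium prices, and it covers the Cobb-Douglas benchmark and the general theorem together. It also shows that two of the original hypotheses, own-price dominance and submodularity of the equilibrium price, can be deleted.
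\end{abstract}

\section{Introduction}\label{s1}

A coupon helps the household that receives it, but the extra demand raises the price that every household pays. A planner therefore cannot decide on recipients one at a time, and with $G$ groups there are $2^{G}$ allocations to compare. \citet{Park2026} shows that, in a two-good market, utilitarian welfare is nevertheless supermodular in the allocation under suitable conditions on demand and supply. The best allocation can then be found with polynomially many evaluations of welfare (\citet{Schrijver2000}; \citet{Iwata2001}). This paper provides an elementary proof of that theorem.

The result belongs to the literature on treatment choice (\citet{Manski2004}; \citet{Kitagawa2018}; \citet{Athey2021}), and in particular to work in which units interfere through market prices (\citet{Munro2025}). To our knowledge, its only proof is the original one. That proof extends welfare to fractional assignments and expands its mixed partial derivative in price Jacobians and utility Hessians. It regroups the expansion into three terms (Lemma 1 of that paper), signs the price response by inverting the differentiated market-clearing system (Lemma 2), and takes the sign of the mixed partial of the price as a hypothesis. The Cobb-Douglas case has a separate calculation.

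Our argument replaces these calculations with two observations. First, the theorem assumes that demand for the unsubsidized good does not respond to the price of the subsidized good. Each group therefore spends a fixed amount on the subsidized good, and equilibrium reduces to one scalar equation. This equation shows that a given batch of coupons raises the price by less, and from a higher level, when more coupons are already in circulation. Second, a group loses less from a price increase when the increase is smaller, when it starts from a higher price, and when the group holds a coupon. The last two comparisons are exactly Park's two curvature conditions. Together, the observations give supermodularity for each group separately, with two hypotheses fewer.

The model, the theorem, and the curvature conditions are due to \citet{Park2026}, and our tools are classical. The passage from a zero cross-price effect to constant expenditure is Cournot aggregation (\citet[Section 2.E]{MWG1995}); \citet{DeJaegher2008} studies two-good preferences with these properties. Our final inequality follows the pattern of the composition rules for supermodular functions in \citet{Topkis1978} and \citet[Section 2.6]{Topkis1998}; see also \citet[Proposition B.6]{Bach2013} and \citet[Lemma 3]{Studeny2016}. What we add is the reduction of Park's theorem to these ideas. Every step is proved directly, and no result of \citet{Park2026} is used.

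Section~\ref{s2} describes the market and states the results, and Section~\ref{s3} closes with a summary. All proofs are in the Appendix, where Sections~\ref{pfl1} and~\ref{pft2} contain the whole proof of the main theorem.

\section{Model}\label{s2}

We use the model of \citet{Park2026}. There are two goods, $\alpha$ and $\beta$, and groups $g=1,\ldots,G$. Group $g$ has income $M_g>0$ and a strictly concave utility function $U^{(g)}$. An allocation is a vector $\W\in\{0,1\}^{G}$, where $W_g=1$ means that group $g$ receives a discount $\tau_\alpha\in(0,1)$ on good $\alpha$. At market prices $p_\alpha,p_\beta>0$, the group faces the coupon-adjusted price $q=(1-\tau_\alpha W_g)p_\alpha$ and attains
\begin{equation*}
v_g(q,p_\beta)=\max\left\{U^{(g)}(Q_\alpha,Q_\beta):\ qQ_\alpha+p_\beta Q_\beta\le M_g\right\}.
\end{equation*}
Its demands are $Q_\alpha^{(g)}(q,p_\beta)$ and $Q_\beta^{(g)}(q,p_\beta)$. Primes on $v_g$ denote derivatives in $q$.

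The supplies $S_\alpha$ and $S_\beta$ are strictly increasing, and the equilibrium prices $p_\alpha(\W)$ and $p_\beta(\W)$ solve
\begin{equation*}
\sum_{g=1}^{G}Q_i^{(g)}\bigl((1-\tau_\alpha W_g)p_\alpha,p_\beta\bigr)=S_i(p_i),\qquad i=\alpha,\beta.
\end{equation*}
As in the original model, each allocation is taken to have one equilibrium; Remark~\ref{re1} shows that uniqueness is automatic under our assumptions. The utility of group $g$ and the planner's welfare, for weights $\lambda_g>0$, are
\begin{equation*}
Y_g(\W)=v_g\bigl((1-\tau_\alpha W_g)p_\alpha(\W),p_\beta(\W)\bigr),\qquad V(\W)=\sum_{g=1}^{G}\lambda_gY_g(\W).
\end{equation*}
A function $F$ of the allocation is supermodular if
\begin{equation}\label{eq:sm}
F(\W)+F(\W')\le F(\W\wedge\W')+F(\W\vee\W')
\end{equation}
for all $\W$ and $\W'$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\subsection{Cobb-Douglas Utilities}

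The first result is Theorem 1 of \citet{Park2026}.

\begin{assumption}\label{as1}
For all $g$, $U^{(g)}=\gamma_g\log Q_\alpha+(1-\gamma_g)\log Q_\beta$ with $0<\gamma_g<1$. For $i=\alpha,\beta$, $S_i(p)=\delta_ip^{\kappa_i}$ with $\delta_i,\kappa_i>0$.
\end{assumption}

\begin{thm}\label{th1}
Under Assumption~\ref{as1}, $V$ is supermodular.
\end{thm}

Supply need not be convex here, since $\kappa_\alpha$ may be below one. Sellers' revenue $\delta_\alpha p^{1+\kappa_\alpha}$ is always convex, however. We state the general theorem in terms of revenue so that it contains this case.

\subsection{Illustrative Examples with Cobb-Douglas Demands}

Demand and supply alone do not determine whether welfare is supermodular. To see this, keep the supplies of Assumption~\ref{as1} and give every group the strictly concave utility function $(Q_\alpha Q_\beta)^{\rho}/\rho$, where $\rho<1/2$ and $\rho\ne0$. Demands and prices do not depend on $\rho$, but the curvature of indirect utility does: $-qv_g''/v_g'=1+\rho$.

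\begin{example}\label{ex1}
If $G=3$ and $\rho<-1-\kappa_\alpha$, then $Y_3$ is not supermodular.
\end{example}

\begin{example}\label{ex2}
If $G=2$, $\rho>0$, and $M_1/M_2$ is small enough, then $Y_1$ is not supermodular.
\end{example}

In each case $V$ inherits the failure when that group has a large enough weight. The curvature ratio is negative in the first example and exceeds one in the second. Neither bound in Assumption~\ref{as3} below can therefore be omitted.

\subsection{Supermodularity}

We now allow general preferences, subject to three conditions.

\begin{assumption}\label{as2}
For all $g$, the demand $Q_\beta^{(g)}(q,p_\beta)$ does not depend on $q$.
\end{assumption}

\begin{assumption}\label{as3}
For all $g$, $v_g$ is twice differentiable in $q$, with $v_g'<0$ and
\begin{equation*}
0\le\frac{-qv_g''}{v_g'}\le1.
\end{equation*}
\end{assumption}

\begin{assumption}\label{as4}
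The revenue $R(p)=pS_\alpha(p)$ is convex on $(0,\infty)$.
\end{assumption}

These conditions give the equilibrium explicitly.

\begin{lem}\label{le1}
Under Assumptions~\ref{as2}--\ref{as4}, $p_\beta(\W)$ is constant, and there are constants $E_g>0$ and an increasing concave function $\phi$ such that
\begin{equation*}
p_\alpha(\W)=\phi\bigl(X(\W)\bigr),\qquad X(\W)=\sum_{g=1}^{G}\frac{E_g}{1-\tau_\alpha W_g}.
\end{equation*}
\end{lem}

Here $E_g$ is what group $g$ spends on good $\alpha$, and $X(\W)$ is what sellers receive once the coupons are redeemed. The function $\phi$ is the inverse of $R$.

\begin{thm}\label{th2}
Under Assumptions~\ref{as2}--\ref{as4}, every $Y_g$ is supermodular. Hence $V$ is supermodular for all weights $\lambda_g>0$.
\end{thm}

This contains Theorem 2 of \citet{Park2026}. That theorem is set in a model with increasing, strictly convex supplies, and it derives the supermodularity of $V$ from five hypotheses:
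\begin{itemize}
\item[(i)] each indirect utility is convex in prices;
\item[(ii)] each demand has an own-price derivative larger in absolute value than its cross-price derivative;
\item[(iii)] $-qv_g''/v_g'\le1$ for all $g$;
\item[(iv)] $\partial^2p_\alpha/\partial W_r\partial W_s<0$ for all $r\ne s$;
\item[(v)] $\partial Q_\beta^{(g)}/\partial p_\alpha=0$ for all $g$.
\end{itemize}
Hypothesis (v) is Assumption~\ref{as2}. Indirect utility is nonincreasing in $q$ and the ratio in (iii) requires $v_g'\ne0$, so (i) and (iii) give Assumption~\ref{as3}. An increasing, strictly convex supply is strictly increasing, and so is the right derivative $S_\alpha(p)+pS'_{\alpha,+}(p)$ of $R$. This gives Assumption~\ref{as4}. Hypotheses (ii) and (iv) are not used.

\begin{rem}\label{re1}
Under Assumptions~\ref{as2} and~\ref{as3}, an allocation cannot have two equilibria.
\end{rem}

\begin{rem}\label{re2}
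Park's calculation yields two refinements beyond the stated theorem, and our proof retains both. First, if $R$ is strictly convex, as it is in both of Park's theorems, then \eqref{eq:sm} is strict for $Y_g$ and $V$ whenever $\W$ and $\W'$ are not ordered. Second, suppose that demands slope downward and that the equilibrium extends smoothly to $[0,1]^G$, as that calculation requires. Then (v) and Assumption~\ref{as3} need only hold at the prices that arise in these equilibria.
\end{rem}

\section{Conclusion}\label{s3}

Coupons are complements in this market because earlier coupons make the price increase caused by later ones both smaller and less costly. This holds for each group on its own, so the welfare weights play no role. The argument proves both supermodularity theorems of \citet{Park2026} and removes two hypotheses from the general one. Like the original, it relies on the absence of a cross-price effect on the unsubsidized good.

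\appendix
\section{Proofs of Results}

\subsection{Proof of Theorem~\ref{th1}}

Under Assumption~\ref{as1}, $Q_\beta^{(g)}=(1-\gamma_g)M_g/p_\beta$, $v_g'=-\gamma_g/q$, and $R(p)=\delta_\alpha p^{1+\kappa_\alpha}$. Thus Assumptions~\ref{as2}--\ref{as4} hold, with curvature ratio equal to one, and Theorem~\ref{th2} applies. \qed

\subsection{Proof of Lemma~\ref{le1}}\label{pfl1}

Hold $p_\beta$ at its no-coupon value $p_\beta(\zero)$. By Assumption~\ref{as2}, the market for $\beta$ then clears for every $\W$ and every $p_\alpha$.

Each group exhausts its budget and buys some of good $\alpha$. Otherwise its bundle would remain affordable after a small rise in $q$, contrary to $v_g'<0$. Its spending on $\alpha$ is therefore the constant $E_g=M_g-p_\beta Q_\beta^{(g)}>0$, and its demand is $E_g/q$. Hence the market for $\alpha$ clears exactly when
\begin{equation}\label{eq:clear}
R(p_\alpha)=X(\W).
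\end{equation}
On $[p_\alpha(\zero),\infty)$, the convex function $R$ increases strictly and continuously from $X(\zero)>0$ to infinity, so it has an increasing concave inverse $\phi$. Since $X(\W)\ge X(\zero)$, the price $p_\alpha=\phi(X(\W))$ solves \eqref{eq:clear}. \qed

\subsection{Proof of Theorem~\ref{th2}}\label{pft2}

Fix $g$, and drop the constant $p_\beta$ from the notation. When the group pays a fraction $c$ of the market price $p$, its marginal loss from a rise in $p$ is
\begin{equation*}
m(c,p)=-c\,v_g'(cp)>0.
\end{equation*}
With $q=cp$, the two bounds in Assumption~\ref{as3} say that
\begin{equation*}
\frac{\partial m}{\partial p}=-c^2v_g''(q)\le0,\qquad\frac{\partial m}{\partial c}=-v_g'(q)-qv_g''(q)\ge0.
\end{equation*}

Take two allocations, labeled so that $W_g\le W_g'$, and compare the step from $\W\wedge\W'$ to $\W$ with the step from $\W'$ to $\W\vee\W'$. Neither step changes the coupon of group $g$. It pays the fraction $c_0=1-\tau_\alpha W_g$ in the first and $c_1=1-\tau_\alpha W_g'\le c_0$ in the second.

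Let the first step move $p_\alpha$ from $p_0$ to $p_0+h_0$, and the second from $p_1$ to $p_1+h_1$. The two steps give new coupons to the same groups, so they raise $X$ by the same amount, and the second starts from a weakly larger $X$. Because $\phi$ is increasing and concave, $p_1\ge p_0$ and $0\le h_1\le h_0$. Therefore
\begin{equation}\label{eq:main}
\begin{aligned}
Y_g(\W')-Y_g(\W\vee\W')&=\int_0^{h_1}m(c_1,p_1+t)\,dt\\
&\le\int_0^{h_0}m(c_0,p_0+t)\,dt=Y_g(\W\wedge\W')-Y_g(\W).
\end{aligned}
\end{equation}
This is \eqref{eq:sm} for $Y_g$. Multiplying by $\lambda_g$ and summing gives \eqref{eq:sm} for $V$. \qed

\subsection{Proof of Remark~\ref{re1}}

A standard revealed-preference comparison (see \citet[Section 2.F]{MWG1995}) shows that $Q_\beta^{(g)}$ is nonincreasing in $p_\beta$. Suppose instead that it takes values $y_0<y_1$ at prices $b_0<b_1$. As in Section~\ref{pfl1}, budgets bind and demand for $\alpha$ is positive. Fix $q_1>0$ and let $(x_1,y_1)$ be the bundle chosen at $(q_1,b_1)$. Put $q_0=(M_g-b_0y_1)/x_1>q_1$, and let $(x_0,y_0)$ be the bundle chosen at $(q_0,b_0)$. Both bundles cost $M_g$ at $(q_0,b_0)$, so $x_0>x_1$ and
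\begin{equation*}
q_1(x_0-x_1)+b_1(y_0-y_1)<q_0(x_0-x_1)+b_0(y_0-y_1)=0.
\end{equation*}
Each bundle is thus affordable when the other is chosen. Both are then optimal at $(q_0,b_0)$, contrary to strict concavity.

Excess demand for $\beta$ is therefore a strictly decreasing function of $p_\beta$ alone, which determines $p_\beta$. Equation~\eqref{eq:clear} then determines $p_\alpha$, since $R$ is strictly increasing wherever it is positive. \qed

\subsection{Proof of Remark~\ref{re2}}

If $\W$ and $\W'$ are not ordered, both steps in Section~\ref{pft2} raise $X$ by a positive amount, and the second starts from a strictly larger $X$. Strict concavity of $\phi$ gives $h_1<h_0$, so \eqref{eq:main} is strict.

For the second claim, differentiate market clearing for $\beta$ in $W_r$ and use (v):
\begin{equation*}
\left(\sum_{g=1}^{G}\frac{\partial Q_\beta^{(g)}}{\partial p_\beta}-S_\beta'\right)\frac{\partial p_\beta}{\partial W_r}=0.
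\end{equation*}
The first factor is negative, so $p_\beta$ is constant across equilibria. By (v), so is each $Q_\beta^{(g)}$, and \eqref{eq:clear} follows as before.

The coupon-adjusted prices that group $g$ pays in these equilibria form an interval. On it, Assumption~\ref{as3} makes $|v_g'(q)|$ nonincreasing and $q|v_g'(q)|$ nondecreasing. Both integrals in \eqref{eq:main} evaluate $v_g'$ only on this interval. To compare their integrands for $t\le h_1$, write
\begin{equation*}
m(c,p)=c\,|v_g'(q)|=\frac{q\,|v_g'(q)|}{p},\qquad q=cp.
\end{equation*}
The first form gives $m(c_1,p_1+t)\le m(c_0,p_0+t)$ when $c_1(p_1+t)\ge c_0(p_0+t)$, and the second gives it otherwise. \qed

\subsection{Proofs of Examples~\ref{ex1} and~\ref{ex2}}

Every group spends half of its income on each good. With $z_g=1/(1-\tau_\alpha W_g)$, market clearing gives
\begin{equation*}
Y_g(\W)=\frac{K_g}{\rho}\,z_g^{\rho}\Bigl(\sum_{j=1}^{G}M_jz_j\Bigr)^{-\rho/(1+\kappa_\alpha)},
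\end{equation*}
where $K_g>0$ does not depend on $\W$.

In Example~\ref{ex1}, set $W_3=0$. Then $Y_3$ is a strictly concave function of $\sum_jM_jz_j$, so
\begin{equation*}
Y_3(0,0,0)+Y_3(1,1,0)<Y_3(1,0,0)+Y_3(0,1,0).
\end{equation*}

In Example~\ref{ex2}, $Y_1$ is a positive multiple of $F=z_1^{\rho}(\varepsilon z_1+z_2)^{-\rho/(1+\kappa_\alpha)}$, where $\varepsilon=M_1/M_2$. Put $z=1/(1-\tau_\alpha)>1$. As $\varepsilon\to0$,
\begin{equation*}
F(0,0)+F(1,1)-F(1,0)-F(0,1)\longrightarrow\bigl(z^{\rho}-1\bigr)\bigl(z^{-\rho/(1+\kappa_\alpha)}-1\bigr)<0.
\end{equation*}
Thus \eqref{eq:sm} fails in both examples. \qed

\end{document}
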